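\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Dynamics and Statics of the Batch Minority Game\\
by Resampling of the Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short rigorous proof of the effective single agent equations which
Heimel and Coolen derived for the batch minority game with random external
information. It covers two random $\pm1$ strategies per agent, every ratio
$\alpha=p/N>0$, and independent identically distributed initial conditions, for
any fixed number of time steps as $N\to\infty$. We first draw $N$ independent
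effective agents, and then build a strategy matrix, with exactly the right
distribution, for which their paths almost solve the game. The only lemma says
that a random sign matrix can be resampled in one delocalised direction as if it
were Gaussian, up to a small error in operator norm. No path integral, cavity
expansion or comparison with a Gaussian model is needed. Sending time to
infinity after $N$, without external fields, we then recover the critical point
$\alpha_c\approx0.33740$ and the time-averaged order parameters for
$\alpha>\alpha_c$, without assuming stationarity or absence of anomalous
response. The approximate formulae for the volatility are not treated.
\end{abstract}

\maketitle

\section{Introduction}

In the minority game \cite{CZ}, $N$ traders repeatedly choose between buying and
selling, and those on the less popular side win. Each trader holds two random
look-up tables, which convert any of $p$ possible public signals into a
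decision, and follows the one with the better record. The collective behaviour
is governed by $\alpha=p/N$, and replica calculations \cite{CMZ} place a phase
transition at $\alpha_c\approx0.33740$. Heimel and Coolen \cite{HC} solved the
batch version of the game. Their main result is that for $N\to\infty$ it reduces
to a single agent, subject to a retarded self-interaction and to a coloured
Gaussian noise whose covariance also gives the market volatility. From this they
obtained $\alpha_c$ and the statics for $\alpha>\alpha_c$, assuming a stationary
state without anomalous response. Their derivation rests on a formal
saddle-point evaluation of a path integral (see also \cite{Coolen}, and
\cite{RG} for a heuristic cavity approach to minority games).

Equations of this kind have since been proved for large classes of iterations.
For Gaussian matrices one can condition on the past
\cite{Bolthausen,BM,CCM,Gerbelot}, and the argument is particularly simple in the
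coupling form of Reeves \cite{Reeves}. The strategies of the minority game are
not Gaussian, however, and this is where the known proofs become long. They use
diagrammatic moment expansions \cite{BLM}, or transfer the Gaussian result by
interpolation or by Lindeberg replacement \cite{CL,Han,DK}, or justify the
cavity expansion term by term \cite{DGPZ}. All but the first need estimates on
higher derivatives of the trajectory with respect to the matrix entries. These
theorems allow far more general disorder than we do. They assume polynomial or
Lipschitz updates, so a smoothing argument would have to be added before they
apply to traders who follow the sign of a score difference.

In this paper we prove the result of \cite{HC} directly for $\pm1$ strategies and
for the sign rule, without ever differentiating or expanding the $N$-agent
dynamics. We start from independent effective agents, and adjust a random sign
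matrix to their paths one direction at a time. If this is done backwards in
time, the distribution of the matrix does not change. Two lines of matrix
algebra then show that the effective agents almost solve the game. Apart from
elementary probability we import only two standard bounds on norms of random
matrices. The statics then follow from an upper and a lower bound on the
time-averaged noise.

Several ideas are borrowed. For Gaussian matrices, generating the noise first
and the matrix afterwards is due to Lu \cite{Lu} and to Chen, Shen and Xu
\cite{CSX}. Running the effective process in the coupling and concluding by
stability is the method of \cite{Reeves}. Our resampling step is a hit-and-run
move \cite{BRS}, applied to continuous variables whose signs are the spins, as in
the sampler of \cite{PP}. Its use to carry the Gaussian construction over to
sign matrices (Lemma \ref{lem}) is, to our knowledge, new. In the statics, the
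upper bound is an approachability argument in the manner of Blackwell
\cite{Blackwell}, and the variational problem is of the type familiar from
Gaussian min-max comparisons \cite{Gordon,TOH}.

\section{Model Definitions}

Agents are labelled by $i\le N$, their two strategies by $a=\pm1$, and the
signals by $\mu\le p$, where $p/N\to\alpha\in(0,\infty)$. The strategies are the
columns of a $p\times2N$ matrix $R$ of independent uniform signs $R^\mu_{ia}$.
Agent $i$ has a valuation difference $q_i(t)$ and plays strategy
$s_i(t)=\sgn q_i(t)$, with $\sgn0=1$. The vector $u(t)\in\RR^{2N}$ with entries
$u_{ia}(t)=\frac12[1+as_i(t)]$ marks the strategies in use. The total bids
$A(t)\in\RR^p$ and the valuations obey
\begin{equation}\label{game}
 A(t)=\frac{Ru(t)}{\sqrt N},\qquad
 q_i(t+1)=q_i(t)+\theta_i(t)-\frac1{\sqrt N}\sum_{a=\pm1}a\,[R^\top A(t)]_{ia}.
\end{equation}
Eliminating $A$ gives the batch equation (2) of \cite{HC}, with external fields
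$\theta_i(t)$. We call $(q_i(0),\theta_i(0),\theta_i(1),\ldots)$ the \emph{data}
of agent $i$. The data of different agents are independent, have a common law
which does not depend on $N$, and are independent of $R$. No moments are
required, and deterministic data are allowed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm
of a matrix. For random quantities, limits and the symbols $o(\cdot)$ and
$O(\cdot)$ are meant in probability. We write $x\approx y$ if $x-y$ has norm
$o(\sqrt N)$. The first of our two imported bounds
\cite[Theorem 4.4.5]{Vershynin} states that, for an absolute constant $K$,
\begin{equation}\label{norm}
 \PP\big[\,\|R\|>K(\sqrt p+\sqrt{2N}+y)\,\big]\le2\exp(-y^2)\qquad(y>0).
\end{equation}

\section{The Effective Single Agent}

The process found in \cite{HC} is
\begin{equation}\label{agent}
 q(t+1)=q(t)+\theta(t)-\alpha\sum_{t'\le t}(\one+G)^{-1}_{tt'}s(t')
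 +\sqrt\alpha\,\eta(t),\qquad s(t)=\sgn q(t).
\end{equation}
Its data have the same law as before, and $\eta$ is an independent centred
Gaussian process with covariance $\Sigma$. With $\bra\cdots\ket$ denoting the
average over data and noise, the equations are closed by
\begin{equation}\label{closure}
 \Sigma=(\one+G)^{-1}D(\one+G^\top)^{-1},\qquad D_{tt'}=1+C_{tt'},\qquad
 C_{tt'}=\bra s(t)s(t')\ket,\qquad
 G_{tt'}=\frac{\partial\bra s(t)\ket}{\partial\theta(t')}.
\end{equation}
The derivative refers to a deterministic shift of $\theta(t')$ at fixed $G$ and
$\Sigma$. Thus $G_{tt'}=0$ for $t'\ge t$.

These equations have a unique solution, which is built one step at a time from
$C_{00}=1$ and $G_{00}=0$. Suppose that $C$ and $G$ are known up to time $t$, and
that $C$ is positive definite there. Then so are $D$ and $\Sigma$. Given the data
and the noise before time $t$, the variable $q(t+1)$ is therefore a
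non-degenerate Gaussian. Hence $q(t+1)$ has no atoms, and $s(t+1)$ is not a
function of the earlier signs, so that $C$ is positive definite up to time $t+1$.
A shift of $\theta(t')$ is a shift of the mean of $\sqrt\alpha\,\eta(t')$.
Differentiating the Gaussian density shows that the next row of $G$ exists, which
completes the step. The same differentiation gives, for all $t$ and $t'$,
\begin{equation}\label{stein}
 \bra s(t)\eta(t')\ket=\sqrt\alpha\,(G\Sigma)_{tt'}.
\end{equation}

\begin{theorem}\label{dyn}
Fix $\alpha>0$ and a finite time $T$. The game \eqref{game} can be realised on
one probability space with $N$ independent copies $(\hat q_i,\hat s_i)$ of the
effective agent (\ref{agent},\ref{closure}), having the same data as the real
agents, and $p$ independent centred Gaussian processes $\hat A^\mu$ with
covariance $\frac12\Sigma$, such that as $N\to\infty$
\begin{equation}\label{close}
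 q(t)\approx\hat q(t),\qquad s(t)\approx\hat s(t),\qquad
 A(t)\approx\hat A(t)\qquad(t\le T).
\end{equation}
In particular, in probability and in mean,
\begin{equation}\label{observables}
 \frac1N\sum_is_i(t)s_i(t')\to C_{tt'},\qquad
 \frac1p\sum_\mu A^\mu(t)\to0,\qquad
 \frac1p\sum_\mu A^\mu(t)A^\mu(t')\to\Xi_{tt'}:=\frac12\Sigma_{tt'},
\end{equation}
and $G$ is the response function of the game, in the sense of \eqref{response}.
\end{theorem}

We prove \eqref{close} in the next two sections. Its consequences are drawn in
Appendix \ref{appA}.

\section{Construction of the Disorder}

If $X$ is a standard Gaussian matrix and $e$ a unit vector, we may replace $Xe$
by an independent standard Gaussian vector without changing the law of $X$. Sign
matrices turn out to have almost the same property. Let us call a matrix
\emph{Laplace} if its entries are independent with density $\frac12\exp(-|x|)$.
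The signs of these entries are independent and uniform.

\begin{lemma}\label{lem}
Let $U$ be an $m\times n$ Laplace matrix, $g\in\RR^m$ an independent standard
Gaussian vector, and $e\in\RR^n$ a fixed unit vector. There is a measurable
function $U'$ of $(U,g,e)$ which is again a Laplace matrix, and for which
$X=\sgn U$ and $X'=\sgn U'$ satisfy
\[
 \big\|X'-X-(g-Xe)e^\top\big\|=o(\sqrt n)
\]
as $n\to\infty$ with $m=O(n)$, uniformly over all $e$ with
$\max_j|e_j|\le n^{-1/4}$.
\end{lemma}

One simply redraws the component along $e$ of each row of $U$, given the
remaining components. The proof is in Appendix \ref{appB}.

We first generate the effective agents. Restrict all time indices to
$0,\ldots,T$, and write $\frac12D=LL^\top$ with $L$ lower triangular and
invertible. Then $M=(\one+G)^{-1}L$ is lower triangular, and
$MM^\top=\frac12\Sigma$. Take standard Gaussian vectors $g_t\in\RR^p$ and
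$h_t\in\RR^{2N}$, independent of each other and of the data. Dropping the time
index of a family of vectors will denote the matrix with these vectors as
columns. Put
\begin{equation}\label{noise}
 \hat A=gM^\top,\qquad \eta_i(t)=-\sum_{a=\pm1}a\,(hM^\top)_{ia,t}.
\end{equation}
The rows of $\hat A$ are independent with covariance $\frac12\Sigma$, and the
$\eta_i$ are independent with covariance $\Sigma$. Let $(\hat q_i,\hat s_i)$
solve \eqref{agent} with noise $\eta_i$ and the data of agent $i$, and put
$\hat u_{ia}=\frac12(1+a\hat s_i)$. Since these agents are independent, the law
of large numbers applies. It gives $\hat u^\top\hat u/N\to\frac12D$ and, by
\eqref{stein}, $Mh^\top\hat u/N\to-\frac12\sqrt\alpha\,\Sigma G^\top$. That is,
\begin{equation}\label{lln}
 \frac1N\,\hat u^\top\hat u\to LL^\top,\qquad
 \frac1N\,h^\top\hat u\to-\sqrt\alpha\,M^\top G^\top.
\end{equation}

Next we choose the directions. Let $e_t$ be column $t$ of
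$\hat u(L^\top)^{-1}$, normalised to unit length (or a fixed unit vector if this
column vanishes), and let $f_t=g_t/|g_t|$. Then
\begin{equation}\label{frames}
 e=\frac{\hat u(L^\top)^{-1}}{\sqrt N}+o(1),\qquad f=\frac g{\sqrt p}+o(1),
 \qquad e^\top e\to\one,\qquad f^\top f\to\one.
\end{equation}
The largest entries of $e_t$ and $f_t$ are $O(\sqrt{\log N/N})$, which is small
enough for Lemma \ref{lem}. Since $L$ and $M$ are triangular, $e_t$ depends only
on the data and on $h_0,\ldots,h_{t-1}$. In particular
\begin{equation}\label{causal}
 h_l\cdot e_t=O(1)\qquad(l\ge t).
\end{equation}

Finally we build the strategies. Start from a $p\times2N$ Laplace matrix which is
independent of everything so far. For $t=T,T-1,\ldots,0$, apply Lemma \ref{lem}
first to the transposed matrix, with $(h_t,f_t)$, and then to the matrix itself,
with $(g_t,e_t)$. Let $R$ be the sign of the final matrix.

To find the law of $R$, consider the list
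\[
 \text{data},\ g_0,\ h_0,\ g_1,\ h_1,\ \ldots,\ g_T,\ h_T.
\]
The steps use up its Gaussian vectors from right to left, and the direction of
each step is determined by the items to the left of the vector it uses. We claim
that after each step the matrix is Laplace and independent of those items.
Indeed, condition on them. The direction is then fixed, and by induction the
incoming matrix and the Gaussian vector are independent, with the laws required
in the lemma. So the outgoing matrix is Laplace, whatever values we conditioned
on. After the last step, \emph{$R$ is a matrix of independent uniform signs,
independent of the data}, and we may use it to play the game.

The same conditioning shows that the estimate of the lemma applies at each step.
Up to errors of operator norm $o(\sqrt N)$, the two steps at time $t$ change the
current sign matrix $X$ as follows:
\[
 \text{column step:}\quad X\mapsto X+f_t(h_t-X^\top f_t)^\top,\qquad\quad
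 \text{row step:}\quad X\mapsto X+(g_t-Xe_t)e_t^\top.
\]

\section{Reduction to the Single Agent Process}

We now follow the vectors $Xe_t$ and $X^\top f_t$ through the construction. By
\eqref{norm}, every intermediate matrix has norm $O(\sqrt N)$.

Row step $t$ makes $Xe_t\approx g_t$. The row steps $l<t$ have a negligible
effect on this vector, because $e_l\cdot e_t\to0$. Column step $l<t$ adds
$f_l(h_l\cdot e_t-f_l\cdot Xe_t)$. The second term is negligible, because at that
stage $Xe_t$ is, up to $o(\sqrt N)$, a combination of $f_{l+1},\ldots,f_t$.

Likewise, column step $t$ makes $X^\top f_t\approx h_t$, and the column steps
$l<t$ have a negligible effect. Row step $l\le t$ adds
$e_l(g_l\cdot f_t-e_l\cdot X^\top f_t)$. By \eqref{frames} and \eqref{causal} this
is $\approx\sqrt p\,e_t$ for $l=t$, and negligible for $l<t$. Altogether,
\[
 Re_t\approx g_t+\sum_{l<t}f_l\,(h_l\cdot e_t),\qquad
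 R^\top f_t\approx h_t+\sqrt p\,e_t.
\]
By \eqref{causal} the sum may be extended to all $l$. We insert \eqref{lln},
\eqref{frames} and $L=(\one+G)M$, and obtain
\begin{align}
 \frac{R\hat u}{\sqrt N}&\approx gL^\top+\frac{g\,h^\top\hat u}{\sqrt{pN}}
 \approx g\,(L-GM)^\top=\hat A,\label{first}\\
 \frac{R^\top\hat A}{\sqrt N}&\approx\sqrt\alpha\,(h+\sqrt p\,e)M^\top
 \approx\sqrt\alpha\,hM^\top+\alpha\,\hat u\,(\one+G^\top)^{-1}.\label{second}
\end{align}
Multiply entry $(ia,t)$ of the last expression by $-a$ and sum over $a$. By
\eqref{noise} and \eqref{agent} the result is
\[
 \sqrt\alpha\,\eta_i(t)-\alpha\sum_{t'\le t}(\one+G)^{-1}_{tt'}\hat s_i(t')
 =\hat q_i(t+1)-\hat q_i(t)-\theta_i(t).
\]
So $(\hat q,\hat A)$ satisfies both equations \eqref{game} up to errors of norm
$o(\sqrt N)$.

It remains to see that the exact solution stays close to this approximate one. At
$t=0$ we have $q=\hat q$ and $s=\hat s$. Suppose that $q(t)\approx\hat q(t)$ and
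$s(t)\approx\hat s(t)$. Since $\|R\|=O(\sqrt N)$, equation \eqref{first} gives
$A(t)\approx\hat A(t)$, and then \eqref{second} gives
$q(t+1)\approx\hat q(t+1)$. For any $\delta>0$,
\[
 \frac1N\#\{i:s_i(t+1)\ne\hat s_i(t+1)\}\le
 \frac1N\#\{i:|\hat q_i(t+1)|\le\delta\}
 +\frac{|q(t+1)-\hat q(t+1)|^2}{N\delta^2}.
\]
The right-hand side tends to $\PP[|\hat q_1(t+1)|\le\delta]$. This vanishes as
$\delta\to0$, because $\hat q_1(t+1)$ has no atoms. Hence
$s(t+1)\approx\hat s(t+1)$, and \eqref{close} follows by induction.\qed

\section{The Stationary State}

In this section $q$, $s$ and $\eta$ refer to the effective agent, so that
$N\to\infty$ has been taken first, as in \cite{HC}. We measure the persistent
correlation, market correlation and self-interaction by the time averages
\[
 c_\tau=\frac1{\tau^2}\sum_{t,t'<\tau}C_{tt'},\qquad
 H_\tau=\frac1{\tau^2}\sum_{t,t'<\tau}\Xi_{tt'},\qquad
 \chi_\tau=\frac1\tau\sum_{t,t'<\tau}(\one+G)^{-1}_{tt'}.
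\]
The fraction of frozen agents is defined in \cite{HC} as
$\lim_{\epsilon\downarrow0}\lim_{\tau\to\infty}\PP[|q(\tau)|>\epsilon\tau]$. Let
$c\ge0$ be the solution of
\begin{equation}\label{c}
 c=1-\Big(1-\frac{1+c}\alpha\Big)\erf x
 -\sqrt{\frac{2(1+c)}{\pi\alpha}}\,\exp(-x^2),\qquad
 x=\sqrt{\frac\alpha{2(1+c)}},
\end{equation}
and put $\phi=1-\erf x$. Let $\alpha_c=\erf x_c\approx0.33740$, where $x_c$ is the
positive zero of
\[
 \psi(x)=2-\erf x-\frac{\exp(-x^2)}{x\sqrt\pi}.
\]
We check below that $c$ and $x_c$ exist and are unique.

\begin{theorem}\label{stat}
Let $\theta=0$, and let $q(0)$ have any distribution. For $\alpha>\alpha_c$ the
fraction of frozen agents is $\phi$, and as $\tau\to\infty$
\[
 c_\tau\to c,\qquad \chi_\tau\to\frac1{1+k},\qquad
 H_\tau\to\frac{1+c}{2(1+k)^2},\qquad\text{where}\quad
 k=\frac{1-\phi}{\alpha-1+\phi}.
\]
The number $k$ is positive and finite, and diverges as
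$\alpha\downarrow\alpha_c$. For $\alpha\le\alpha_c$ we have $\chi_\tau\to0$,
$H_\tau\to0$ and $q(\tau)/\tau\to0$.
\end{theorem}

\begin{proof}
For a random variable we write $\|Y\|^2=\bra Y^2\ket$.

\emph{The constants.} Let $z$ be a standard Gaussian variable, and let $y(z)$ be
the point of $[-1,1]$ nearest to $\lambda z$, where
$\lambda=\sqrt{(1+c)/\alpha}=1/(x\sqrt2)$. Equation \eqref{c} says that
$c=\|y\|^2$, or equivalently that $\alpha=2x^2+\bra\min(z^2,2x^2)\ket$. This
defines an increasing bijection between $x>0$ and $\alpha>0$, so $c$ is well
defined. Doing the Gaussian integral gives $\alpha-1+\phi=2x^2\psi(x)$. Since
$\psi'(x)=\exp(-x^2)/(x^2\sqrt\pi)$, the function $\psi$ increases from $-\infty$
to $1$. Hence $\alpha-1+\phi$ has the sign of $\alpha-\alpha_c$, which proves the
claims about $k$. Integration by parts gives $\bra zy\ket=\lambda(1-\phi)$, so
\[
 v:=\sqrt{1+c}-\frac{\bra zy\ket}{\sqrt\alpha}
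 =\sqrt{1+c}\;\frac{\alpha-1+\phi}\alpha
\]
has that sign too, and $v=\sqrt{1+c}/(1+k)$ for $\alpha>\alpha_c$. Every random
variable $m$ with $|m|\le1$ satisfies
\begin{equation}\label{convex}
 \sqrt{1+\|m\|^2}-\frac{\bra zm\ket}{\sqrt\alpha}\ \ge\ v+\frac16\|m-y(z)\|^2.
\end{equation}
Indeed, as a function of $m$ the left-hand side has Hessian at least
$2^{-3/2}>\frac13$ on the unit ball. Its gradient at $y$ is
$(y-\lambda z)/\sqrt{1+c}$, and $(y-\lambda z)(m-y)\ge0$ pointwise.

\emph{An identity.} By \eqref{closure}, the process $\zeta=(\one+G)\eta$ has
covariance $D$. This is also the Gram matrix of the pairs $(1,s(t))$ in the
Hilbert space $\RR\oplus L^2$. So there is a linear isometry $I$, defined on the
span of the $\eta(t)$, with $I\zeta(t)=(1,s(t))$. For $Y$ in this span,
\eqref{stein} reads $\bra Ys(t)\ket=\sqrt\alpha\,\bra Y[\zeta(t)-\eta(t)]\ket$.
The choice $Y=\zeta(t)-\eta(t)$ gives $\|\zeta(t)-\eta(t)\|\le1/\sqrt\alpha$,
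whence
\begin{equation}\label{bounded}
 \big|\,\|\eta(t)\|-\sqrt2\,\big|\le1/\sqrt\alpha.
\end{equation}
For general $Y$ we get
\begin{equation}\label{identity}
 \bra Y\eta(t)\ket=B(Y,s(t)),\qquad\text{where}\quad
 B(Y,m)=IY\cdot(1,m)-\frac{\bra Ym\ket}{\sqrt\alpha}.
\end{equation}

\emph{Upper bound.} Let $Y_\tau=\sum_{t<\tau}\eta(t)$. Since
$\eta=(\one+G)^{-1}\zeta$, we have $IY_\tau=\tau(\chi_\tau,r_\tau)$ with
$r_\tau=\tau^{-1}\sum_{t,t'<\tau}(\one+G)^{-1}_{tt'}s(t')$. Summing \eqref{agent}
over time gives
\begin{equation}\label{summed}
 \Delta_\tau:=q(\tau)-q(0)=\sqrt\alpha\,Y_\tau-\alpha\tau r_\tau,
 \qquad\text{so that}\qquad
 B(Y_\tau,m)=\tau\chi_\tau-\frac{\bra\Delta_\tau m\ket}\alpha.
\end{equation}
Thus the agent's choice $s(\tau)=\sgn q(\tau)$ nearly minimises $B(Y_\tau,m)$ over
$|m|\le1$. More precisely, $q(\tau)[s(\tau)-m]\ge0$ implies
$\Delta_\tau[s(\tau)-m]\ge-2\min(|q(0)|,|\Delta_\tau|)$. After division by $\tau$,
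this minimum tends to zero pointwise and is bounded in $L^2$, by \eqref{bounded}
and \eqref{summed}. Its mean is therefore $o(\tau)$. Taking
$m=y(Y_\tau/\|Y_\tau\|)$ and using the Cauchy--Schwarz inequality, we find
\[
 \bra Y_\tau\eta(\tau)\ket=B(Y_\tau,s(\tau))\le B(Y_\tau,m)+o(\tau)
 \le v\|Y_\tau\|+o(\tau).
\]
Hence $\|Y_{\tau+1}\|^2\le\|Y_\tau\|^2+2v\|Y_\tau\|+o(\tau)$. For fixed $\delta>0$
and large $\tau$, the increment of $\|Y_\tau\|$ is thus at most $v+\delta$ whenever
$\|Y_\tau\|\ge\delta\tau$, and by \eqref{bounded} it is always bounded. With a bar
denoting the average over $t<\tau$, we conclude that
\begin{equation}\label{upper}
 \limsup_{\tau\to\infty}\|\bar\eta\|\le\max(v,0).
\end{equation}
Since $H_\tau=\frac12\|\bar\eta\|^2$ and $(\chi_\tau,r_\tau)=I\bar\eta$, this and
\eqref{summed} settle the case $\alpha\le\alpha_c$.

\emph{Lower bound.} Let $\alpha>\alpha_c$, and take the standard Gaussian variable
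$z=\bar\zeta/\|\bar\zeta\|$. Since $I\bar\zeta=(1,\bar s)$, the time average of
\eqref{identity}, combined with \eqref{convex}, gives
\[
 \|\bar\eta\|\ \ge\ \bra z\bar\eta\ket
 =\sqrt{1+\|\bar s\|^2}-\frac{\bra z\bar s\ket}{\sqrt\alpha}
 \ \ge\ v+\frac16\|\bar s-y(z)\|^2.
\]
Comparison with \eqref{upper} forces $\|\bar s-y(z)\|\to0$ and
$\|\bar\eta-vz\|\to0$. Thus $c_\tau=\|\bar s\|^2\to c$ and $H_\tau\to\frac12v^2$.
Also $\bar\eta-\bar\zeta/(1+k)\to0$ in $L^2$. Applying $I$, we get
$\chi_\tau\to1/(1+k)$ and $r_\tau-\bar s/(1+k)\to0$. By \eqref{summed},
\[
 \frac{q(\tau)}\tau-\frac\alpha{1+k}\,[\lambda z-y(z)]\to0.
\]
The fraction of frozen agents is therefore $\PP[|\lambda z|>1]=\phi$.
\end{proof}

In \cite{HC} the number $k$ is introduced as the integrated response, on the
assumption that $G_{tt'}=G(t-t')$ and that $k'=\sum_tG(t)$ converges. The two
meanings agree. The numbers $\rho_t=\sum_{t'}(\one+G)^{-1}_{tt'}$ are bounded,
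being the first components of the $I\eta(t)$. Averaging the identity
$\rho_t+\sum_{t'}G_{tt'}\rho_{t'}=1$ over $t<\tau$ gives
\[
 1=(1+k')\chi_\tau
 +\frac1\tau\sum_{t'<\tau}\rho_{t'}\Big(\sum_{t<\tau}G_{tt'}-k'\Big).
\]
The last term vanishes as $\tau\to\infty$ under that assumption, and more
generally whenever $\tau^{-1}\sum_{t'<\tau}|\sum_{t<\tau}G_{tt'}-k'|\to0$. For
$\alpha>\alpha_c$ it then follows that $k'=k$. For $\alpha\le\alpha_c$ no such
finite $k'$ can exist, so the response is necessarily anomalous.

\section{Discussion}

We have proved the single agent description of the batch minority game, for every
$\alpha>0$ and every finite time, by fitting the disorder to the effective agents.
Each term of \eqref{agent} has a visible origin. The noise is what the column
steps write into the strategy matrix, and the self-interaction is the effect of
the row steps on the transposed matrix. The discontinuity of the sign function
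matters only in the final counting argument, and the discreteness of the
strategies only in Lemma \ref{lem}.

The time-averaged statics needed no assumption about the approach to
stationarity, and for $\alpha>\alpha_c$ they do not depend on the initial
distribution. The single-time volatility $\sigma_t=\|\eta(t)\|/\sqrt2$ is not
among these averages. Equation \eqref{bounded} gives
$|\sigma_t-1|\le(2\alpha)^{-1/2}$ at all times, which contains the random trading
limit for $\alpha\to\infty$ and an upper bound of order $\alpha^{-1/2}$ for
$\alpha\to0$. The approximate formula of \cite{HC} for the stationary volatility,
and its high- and low-volatility solutions for small $\alpha$, rest on further
approximations and on ans\"atze suggested by simulations. We make no claim about
them.

\appendix

\section{Correlations, Volatility and Response}\label{appA}

For $\hat s$ and $\hat A$, the limits \eqref{observables} are instances of the law
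of large numbers. By \eqref{close} and the Cauchy--Schwarz inequality they hold in
probability for $s$ and $A$. They hold in mean because $|s_i|=1$, and because
$|A(t)|^2/p\le\|R\|^2/p$ is bounded in $L^2$ by \eqref{norm}. In the same way, the
empirical distribution of the paths $q_i$ converges weakly to the law of
\eqref{agent}. Since the agents are exchangeable, any fixed number of them
converge in law to independent effective agents.

At finite $N$ and with deterministic data, the disorder average of $s_i(t)$ is a
step function of the fields. In defining the response we must therefore
differentiate last. Mark each agent independently with probability $\epsilon$, add
$\delta$ to $\theta_i(t')$ for the marked agents, and let $S_N(\epsilon,\delta)$ be
the average of $s_i(t)$ over these agents. Then
\begin{equation}\label{response}
 G_{tt'}=\frac\partial{\partial\delta}\Big|_{\delta=0}\
 \lim_{\epsilon\to0}\ \lim_{N\to\infty}S_N(\epsilon,\delta).
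\end{equation}
To see this, count the marks as part of the data. By \eqref{close}, $S_N$ converges
to the mean of $s(t)$ for the process \eqref{agent} with the shifted field and with
the kernels $C^\epsilon,G^\epsilon$ of the mixed population. For given data, each
sequence of signs corresponds to a polyhedron in the non-degenerate Gaussian vector
$\eta$, whose faces are translated continuously as $G$ varies. So averages of the
signs, of their products, and of their products with $\eta$ are continuous in the
kernels at earlier times. The marked agents contribute $O(\epsilon)$ to the
population averages. By \eqref{stein} and induction on time,
$(C^\epsilon,G^\epsilon)\to(C,G)$. Equation \eqref{response} now reduces to the
definition \eqref{closure} of $G$.

\section{Resampling a Sign Matrix}\label{appB}

Our second imported bound is the matrix Chernoff inequality
\cite[Theorem 1.1]{Tropp}, which we use in the following weakened form. If the
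$Z_\mu$ are finitely many independent positive semidefinite $n\times n$ matrices
with $\|Z_\mu\|\le b$, then
\begin{equation}\label{chernoff}
 \PP\Big[\Big\|\sum_\mu Z_\mu\Big\|\ge y\Big]\le n\,2^{-y/b}
 \qquad\text{for}\quad y\ge6\Big\|\sum_\mu\EE Z_\mu\Big\|.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem}]
We treat the rows independently. Let $x$ be a row of $U$, let $\gamma$ be the
corresponding entry of $g$, and put
\[
 V(\lambda)=\sum_j\big(|x_j+\lambda e_j|-|x_j|\big).
\]
Let $\Lambda$ be the quantile at level $\Phi(\gamma)$ of the probability density
proportional to $\exp(-V)$, where $\Phi$ is the standard Gaussian distribution
function. The new row is $x'=x+\Lambda e$. Since $\Phi(\gamma)$ is uniform, we have
kept the part of $x$ orthogonal to $e$ and redrawn $x\cdot e$ from its conditional
law. So $x'$ has the law of $x$, and $U'$ is Laplace.

Put $w=\sgn x$ and $w'=\sgn x'$. The matrix to be estimated has independent rows,
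each distributed as
\[
 \varepsilon=w'-w-(\gamma-w\cdot e)\,e.
\]
We argue along an arbitrary sequence of admissible vectors $e$, which gives the
uniformity.

\emph{The rows have small covariance.} For any sequence of deterministic vectors
with $|v|\le1$, put
\[
 F_v(\lambda)=v\cdot[\sgn(x+\lambda e)-w].
\]
A shift of $x_j$ by $y$ changes its sign with probability at most $|y|/2$, and the
new sign has mean $(1-\exp(-|y|))\sgn y=y+O(y^2)$. So $F_v(\lambda)$ has mean
$\lambda\,v\cdot e+O(\lambda^2n^{-1/4})$ and variance at most
$2|\lambda|n^{-1/4}$. Hence
\begin{equation}\label{linear}
 F_v(\lambda)-\lambda\,v\cdot e\to0.
\end{equation}
Splitting the coordinates according to the sign of $v_je_j$ writes $F_v$ as a sum of
two monotone functions, to each of which this applies. So \eqref{linear} holds
uniformly on bounded intervals.

The reason for using the Laplace density is that
$V'(\lambda)=w\cdot e+F_e(\lambda)$ almost everywhere. Therefore
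$V(\lambda)-\lambda\,w\cdot e-\frac12\lambda^2\to0$, uniformly on bounded intervals.
The variable $w\cdot e$ has variance one. If $|w\cdot e|\le K$, then outside an event
of vanishing probability $V(\lambda)\ge|\lambda|$ at $|\lambda|=2K+4$, and hence for
all larger $|\lambda|$, because $V$ is convex and $V(0)=0$. So the $L^1$ distance
between the normalised density $\exp(-V)$ and the Gaussian density with mean
$-w\cdot e$ and variance one tends to zero. For the quantiles this gives
\[
 \Lambda-(\gamma-w\cdot e)\to0.
\]
By \eqref{linear} it follows that
$v\cdot\varepsilon=F_v(\Lambda)-(\gamma-w\cdot e)\,v\cdot e\to0$. The variables
$v\cdot w'$, $v\cdot w$, $\gamma$ and $w\cdot e$ have fourth moments at most $3$, so
also $\EE(v\cdot\varepsilon)^2\to0$. Since the sequence $v$ was arbitrary,
$\|\EE\,\varepsilon\varepsilon^\top\|\to0$.

\emph{The rows are short.} Each moment of $\gamma-w\cdot e$ is bounded in $n$. The
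same holds for $\Lambda=x'\cdot e-x\cdot e$, because
$\EE\exp(\pm\frac12x\cdot e)=\prod_j(1-\frac14e_j^2)^{-1}\le\frac43$. So with
probability tending to one, both are at most $n^{1/8}$ in absolute value in all $m$
rows. A sign can then change only where $|x_j|\le n^{-1/8}$. By Hoeffding's
inequality, with probability tending to one no row has more than $2n^{7/8}$ such
entries. On these events all rows obey $|\varepsilon_\mu|^2\le b:=16n^{7/8}$.

Now let $Z_\mu=\varepsilon_\mu\varepsilon_\mu^\top$ if $|\varepsilon_\mu|^2\le b$,
and $Z_\mu=0$ otherwise. With probability tending to one, the squared norm of the
error matrix is $\|\sum_\mu Z_\mu\|$. We have
$\|\sum_\mu\EE Z_\mu\|\le m\|\EE\,\varepsilon\varepsilon^\top\|=o(n)$. For any
$\delta>0$ and large $n$, inequality \eqref{chernoff} therefore gives
\[
 \PP\Big[\Big\|\sum_\mu Z_\mu\Big\|\ge\delta n\Big]
 \le n\,2^{-\delta n^{1/8}/16}\to0.\qedhere
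\]
\end{proof}

\end{document}
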